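# Layer-wise norm control has a tight price in nested Polynomial Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher complexity of a Polynomial Net is bounded through a norm Λ of its expanded coefficients. The regularizer of Zhu et al. (2022) constrains a larger quantity, the product Π of the layer norms. We determine what this relaxation costs. For the Coupled CP-Decomposition (CCP) model it costs nothing. For the nested (NCP) model, suppose that a net of width, degree and input dimension at most $N$ fits a data set with unit margin and $\Lambda=B$. In the worst case, the best net of size $N^a$ that fits the same data has $\Pi=B^{1+\Theta(1/a)}$. At polynomial size the loss can therefore be exponential in the degree. The lower bound holds against every architecture built from sums and products, so it is also a trade-off between size and cancellation in arithmetic circuits.

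## 1 Introduction

Polynomial Nets replace activation functions by Hadamard products (Chrysos et al., 2020). Zhu et al. (2022) proved generalization and Lipschitz bounds for two such models, CCP and NCP. Their complexity bound is linear in a quantity Λ built from face-splitting products of the weights.

Projection onto a level set of Λ is a non-convex problem. They therefore bound Λ by the product Π of the $\ell_\infty$-operator norms of the layers, and project each layer separately. They list this relaxation as the first limitation of their work and ask whether it can be avoided.

How much could be gained by avoiding it? Comparing Λ and Π on the same weights does not answer this, because training may find other weights, a wider net, or another function that fits the data. The relevant comparison is with the smallest Π among all such nets. Our contributions are the following.

**Lower bound.** We construct data sets that a width-$m$ NCP fits with $\Lambda=B$, but on which every net with $m^a$ hidden units needs $\Pi\ge B^{1+\Omega(1/a)}$ (Theorem 1). The competing net may have any degree, skip connections or shared weights.

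**Matching upper bound.** Every NCP can be widened polynomially so that the loss is at most $B^{O(1/a)}$ (Theorem 2). The proof is a higher-order version of Maurey's sampling argument. For CCP, rescaling removes the loss altogether (Proposition 1).

**Circuits with cancellation.** Cavalar et al. (2025) gave easily computed polynomials of degree $k$ in $d$ variables that need monotone circuits of size $(d/k)^{\Omega(k)}$. For large fixed $k$, we obtain a bound of the same form for circuits that may cancel by a factor polynomial in $d$ (Corollary 2).

## 2 Exact and layer-wise norms for Polynomial Nets

**Notation.** We write $\circ$ for the Hadamard product and $\bullet$ for the face-splitting (row-wise Kronecker) product. Row $\nu$ of a matrix $A$ is $A^\nu$, and $\|A\|_\infty=\max_\nu\|A^\nu\|_1$. Logarithms are in base 2.

**Assumption on the inputs.** Inputs lie in $[-1,1]^d$, and a coordinate may be constantly 1 to provide biases. Outputs are scalar.

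**Definition 1 (Separation).** A function $f$ *separates* a set $Z\subseteq[-1,1]^d\times\{\pm1\}$ if $yf(z)\ge1$ for all $(z,y)\in Z$.

**Definition 2 (Circuit and path norm).** A *circuit* is a directed acyclic graph with one output. Its inputs are coordinates of $z$ or the constant 1. Its gates are weighted sums of any fan-in and products of two ordered arguments. Its *path norm* $P$ is its output at $z=\mathbf 1$ after every weight is replaced by its absolute value.

### 2.1 Coupled CP-Decomposition (CCP model)

A CCP is a function $f(z)=\langle c,\circ_{i=1}^kU_iz\rangle$ with $U_i\in\mathbb R^{m\times d}$. Its exact and layer-wise norms are
$$\Lambda=\|c\|_1\,\|\bullet_{i=1}^kU_i\|_\infty,\qquad \Pi=\|c\|_1\prod_{i=1}^k\|U_i\|_\infty .$$

**Proposition 1.** At every width and degree, the constraints $\Lambda\le B$ and $\Pi\le B$ define the same set of CCP functions.

The proof is in Appendix D.

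### 2.2 Nested Coupled CP-Decomposition (NCP model)

An NCP of width $m$ and degree $k$ is given by
$$x_1=(A_1z)\circ s_1,\qquad x_i=(A_iz)\circ(S_ix_{i-1}),\qquad f(z)=\langle c,x_k\rangle,$$
with $A_i\in\mathbb R^{m\times d}$, $S_i\in\mathbb R^{m\times m}$ and $s_1,c\in\mathbb R^m$. It is a circuit with one product gate for each of its $km$ hidden units.

Let $A_i[x]$ be column $x$ of $A_i$. For a word $w\in[d]^k$, put
$$\phi_1(w_1)=A_1[w_1]\circ s_1,\qquad \phi_i(w_1\dots w_i)=A_i[w_i]\circ\big(S_i\phi_{i-1}(w_1\dots w_{i-1})\big).$$
The matrix Φ in Theorem 3 of Zhu et al. has the columns $\phi_k(w)$. Define
$$\Lambda=\|c\|_1\|\Phi\|_\infty,\qquad \Pi=\|c\|_1\|A_1\|_\infty\|s_1\|_\infty\prod_{i=2}^k\|A_i\|_\infty\|S_i\|_\infty .$$
Zhu et al. show that $\Lambda\le\Pi$ for both models. We also have $P\le\Pi$ (Lemma 3), so a lower bound on $P$ applies to Π.

**Theorem 1 (Lower bound).** Let $c_0=2^{-21}$. Let $m$ be a power of two, and let $t,a,k$ be integers with
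$$2\le t\le a,\qquad a/c_0\le k\le m^{c_0/t}.$$
Put $\gamma=\dfrac{c_0\log t}{a\log a}$. There are $d\le km$, a set $Z\subseteq\{-1,0,1\}^d\times\{\pm1\}$ and a number $B\in[m^{k/4},m^k]$ such that:

1. An NCP $f$ of degree $k$ and width at most $m$ separates $Z$ and has $\Lambda=B$. The coefficients of $f$ are nonnegative and sum to $B$.
2. Every circuit with at most $m^a$ product gates that separates $Z$ has
$$P\ \ge\ B\,m^{\gamma k}\ \ge\ B^{1+\gamma}.$$

The choice $t=a$ gives $\gamma=c_0/a$. The choice $t=2$ allows larger degrees and loses a factor $\log a$.

**Proof sketch of Theorem 1.** The data points encode words on which the coefficient of $f$ is far above its average. On one block of letters, these words look almost uniform to every product function that is not sharply concentrated. A small circuit thus cannot place absolute weight on them without placing it on typical words too. A fractional moment turns this into an inequality that multiplies across blocks, whatever the order in which the circuit reads its input. Appendix E gives the proof.

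**Theorem 2 (Upper bound).** Let $N\ge4$ and $a\ge30$ be integers. Let $f$ be an NCP with $m,k,d\le N$ and $\Lambda\le B$, and let $0<\epsilon<B$. There is an NCP $g$ of degree $k$ and width at most $N^a$ with
$$\sup_{z\in[-1,1]^d}|f(z)-g(z)|\le\epsilon,\qquad \Pi(g)\le B\,(B/\epsilon)^{12/a}.$$

**Proof sketch of Theorem 2.** Sampling monomials gives an approximation with no increase in norm. Its error can be written exactly in terms of at most $N^2$ polynomials of the same kind, which we sample in turn. Each round multiplies the error bound by $N^{-a/4}$ and the norm bound by at most $N^3$. Appendix F gives the proof.

## 3 Consequences

Let $\eta(a)$ be the infimum of the numbers $\eta\ge0$ for which the following holds for all large $N$. Every set separated by an NCP with $m,k,d\le N$ and $\Lambda\le B$ is also separated by an NCP of width and degree at most $N^a$ with $\Pi\le(2B)^{1+\eta}$.

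**Corollary 1.** For every integer $a\ge30$,
$$\frac{c_0}{4a}\le\eta(a)\le\frac{12}{a}.$$

*Proof.* For the upper bound, apply Theorem 2 with $\epsilon=1/2$ and double $g$. For the lower bound, apply Theorem 1 with both of its parameters $t$ and $a$ set to $4a$. Fix $k=4a/c_0$, take $N=km$, and let $m\to\infty$. A competing net has at most $N^{2a}\le m^{4a}$ product gates, and $B\to\infty$. ∎

On $n$ samples, Zhu et al. bound the Rademacher complexity of $\{\Lambda\le B\}$ by $2B\sqrt{2k\ln d/n}$. In the worst case, the relaxation thus changes the norm factor in their sample size guarantee from $B^2$ to $B^{2+\Theta(1/a)}$. Their Lipschitz certificate $k\Pi$ suffers the same loss as Π. Indeed $k\Lambda$ is also a certificate, because each monomial of degree $k$ is $k$-Lipschitz on the cube.

**Corollary 2.** Let $m$ be a power of two and $2/c_0\le k\le m^{c_0/2}$. There is an NCP $f$ of width at most $m$ and degree $k$, in at most $km$ variables, with nonnegative coefficients and the following property. Every circuit computing $f$ with $P<m^{1/\log k}f(\mathbf 1)$ has more than $m^{\lfloor c_0k\rfloor}$ product gates.

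*Proof.* Take $t=2$ and $a=\lfloor c_0k\rfloor$ in Theorem 1. Then $\gamma k\ge1/\log k$ and $f(\mathbf 1)=B$. ∎

A monotone circuit has $P=f(\mathbf 1)$, so the corollary includes monotone circuits. It also shows that a lossless relaxation can require width $d^{\Omega(k)}$. Width $d^k$ always suffices, with one unit per word.

These results have three limitations. First, the constants are far from optimized, and the lower bound says nothing numerical about nets of practical size. Second, the tight exponent is proved for $k\le m^{c_0/a}$. For degrees up to $m^{c_0/2}$, the bound on $P/B$ may lose a factor $\log a$ in its exponent. Third, the theorems concern which functions a constraint admits. We do not give a projection algorithm or a statistical lower bound for the set $Z$, and we do not claim that $g$ can be found efficiently.

## 4 Conclusion

Replacing the layer-wise constraint by the exact one adds no CCP functions. For NCP it can reduce the required norm by a factor exponential in the degree. Extra width recovers this factor only gradually: at size $N^a$, the worst-case remaining loss is $B^{\Theta(1/a)}$. Whether $a\,\eta(a)$ has a limit remains open.

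## A Appendix introduction

Appendix B discusses earlier work, and Appendix C states two standard lemmas. Appendix D treats rescaling and the CCP model. Appendices E and F prove the two NCP theorems and can be read independently.

## B Related work

**Norm bounds.** Zhu et al. (2022) introduced Λ and Π, and observed numerically that their ratio stays near 1 for trained CCP nets. Pan and Zhang (2022) give further upper bounds for polynomial networks. The survey of Chrysos et al. (2025) lists tighter bounds, and regularizers based on them, as open. We know of no earlier comparison of Λ and Π that ranges over all nets fitting the data. Lemma 3 adapts the equivalence between path norms and per-unit norms from Neyshabur et al. (2015).

**Cancellation in circuits.** Separations between monotone and general circuits begin with Valiant (1980) and include Chattopadhyay et al. (2021). The strongest are due to Cavalar et al. (2025). They also obtain a monotone bound $2^{\Omega(d)}$, which we do not recover. In the monotone case $P$ equals the $\ell_1$-norm of the coefficients. Theorem 1 allows $P$ to be exponentially larger, and asks only for separation rather than exact computation.

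Raz and Yehudayoff (2011) treat syntactically multilinear formulas with a gate-wise restriction on cancellation. The preprint arXiv:2612.30968 bounds a Frobenius-norm measure of cancellation in sums of tree tensor networks. For a single operator, Pełczyński and Tomczak-Jaegermann (1988) study how many rank-one terms are needed to approach the nuclear norm.

**Techniques.** Decomposing a monotone circuit into balanced products is standard (Raz and Yehudayoff, 2011). Lemma 8 is a weighted version that allows repeated variables. Lemma 6 combines the usual level-$i$ inequality (O'Donnell, 2014) with bounded independence, in the manner of Barak et al. (2012). The spaces of slices in Appendix F are those of Nisan (1991). Maurey's argument (Pisier, 1981) gives $\Pi\le B$ at width $O(kdB^2/\epsilon^2)$, whereas the width in Theorem 2 does not depend on $B/\epsilon$.

## C Background

**Lemma 1 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21).** If ψ is a polynomial of degree at most $i$ in independent uniform signs and $\kappa\ge2$, then $\|\psi\|_\kappa\le(\kappa-1)^{i/2}\|\psi\|_2$.

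For even κ, the same holds for $\kappa i$-wise independent uniform signs, because both norms are unchanged.

**Lemma 2 (Auerbach; Lindenstrauss and Tzafriri, 1977).** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1.

## D Rescaling and the CCP model

**Lemma 3.** Every NCP has $P\le\Pi$. There is also an NCP of the same width and degree, computing the same function, whose layer-wise norm is at most $P$.

*Proof.* Let $\bar x_i$ be the hidden states at $z=\mathbf 1$ with absolute weights, so that $P=\langle|c|,\bar x_k\rangle$. The first claim follows from $\|\bar x_1\|_\infty\le\|A_1\|_\infty\|s_1\|_\infty$ and $\|\bar x_i\|_\infty\le\|A_i\|_\infty\|S_i\|_\infty\|\bar x_{i-1}\|_\infty$.

A unit with $\bar x_{i,\nu}=0$ computes zero, so we set all its weights to zero. For the other units, replace $s_{1,\nu}$ by its sign and make the substitutions
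$$A_i^\nu\mapsto\frac{A_i^\nu}{\|A_i^\nu\|_1},\qquad (S_i)_{\nu\nu'}\mapsto\frac{(S_i)_{\nu\nu'}\,\bar x_{i-1,\nu'}}{(|S_i|\bar x_{i-1})_\nu},\qquad c_\nu\mapsto c_\nu\bar x_{k,\nu}.$$
By induction the new states are $x_{i,\nu}/\bar x_{i,\nu}$, so the output is unchanged. Every row now has $\ell_1$-norm at most 1, and the new output vector has $\ell_1$-norm $P$. ∎

**Proof of Proposition 1.** We have $\|\bullet_iU_i\|_\infty=\max_\nu\prod_i\|U_i^\nu\|_1$, so $\Lambda\le\Pi$. Conversely, normalize every nonzero row $U_i^\nu$ in $\ell_1$, and multiply $c_\nu$ by the product of the original row norms. The function is unchanged, and the new layer-wise norm is at most $\sum_\nu|c_\nu|\prod_i\|U_i^\nu\|_1\le\Lambda$. ∎

## E Proof of Theorem 1: lower bound for the NCP model

### E.1 Parameters

Set
$$\ell=2^{11}a,\qquad b=\lceil8\log\ell\rceil,\qquad j=\Big\lfloor\frac{\log m}{2b}\Big\rfloor,\qquad p=\frac{\ell j}{8},\qquad q=32t,$$
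$$r=\Big\lfloor\frac{k-1}{\ell}\Big\rfloor,\qquad n=r\ell,\qquad L=2^{pb/16},\qquad\theta=1-\frac{40t}{ab}.$$
The hypotheses give $\ell<k$ and $b\le9\log\ell\le5c_0\log m$. Direct substitution then yields
$$k/2\le n<k,\qquad 96\le b\le108\log a,\qquad j\ge100,\qquad \tfrac14\log m\le jb\le\tfrac12\log m, \tag{1}$$
$$q\le\ell/64,\qquad 4qj\le p,\qquad \tfrac12\le\theta<1,\qquad \sqrt L\ge m^{2a}\ge2k^2m^a,\qquad L^{(1-\theta)/2}=2^{10qj}. \tag{2}$$

Our alphabet is $\Sigma=\mathbb F_2^{\log m}$. A word in $\Sigma^n$ consists of $r$ blocks of $\ell$ letters. Expectations over words are uniform.

### E.2 One block

Let $\mathcal I=[j]\times[2^b]$. Given vectors $g_{\iota,i}\in\Sigma$ for $\iota\in\mathcal I$ and $i\in[\ell]$, define
$$\xi^H_\iota(w)=(-1)^{\sum_{i\in H}\langle g_{\iota,i},w_i\rangle},\qquad H\subseteq[\ell],\quad w\in\Sigma^\ell .$$

**Lemma 4.** The vectors can be chosen so that, for every $H$ with $|H|\ge\ell/3$, the signs $(\xi^H_\iota)_{\iota\in\mathcal I}$ are uniform and $p$-wise independent.

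*Proof.* It suffices that, for each such $H$ and each nonempty $Y\subseteq\mathcal I$ with $|Y|\le p$, some $i\in H$ has $\sum_{\iota\in Y}g_{\iota,i}\ne0$. For uniformly random vectors, a given pair $(H,Y)$ fails with probability at most $m^{-\ell/3}$. There are at most $2^\ell$ sets $H$, and at most $(ej2^b/p)^p\le2^{bp}\le m^{\ell/16}$ sets $Y$. The total failure probability is below 1. ∎

Fix such vectors. Write $\xi=\xi^{[\ell]}$ and $\xi^H_Y=\prod_{\iota\in Y}\xi^H_\iota$. On $\Sigma^\ell$, define
$$F=\prod_{\beta=1}^j\Big(\sum_{\nu=1}^{2^b}\xi_{(\beta,\nu)}\Big)^2,\qquad \varphi=\frac{F^q}{\mathbb EF^q},\qquad\tau=(4t\,2^b)^j,$$
$$\mathcal E=\{w:F(w)\ge\tau,\ \varphi(w)\le2^{10qj}\},\qquad\omega=\varphi\,1_{\mathcal E}.$$
Thus φ is a probability density that favours large values of $F$.

**Lemma 5.** We have $\mathbb EF=2^{bj}$ and $\mathbb E\omega\ge1/2$. Moreover,
$$\varphi=\sum_{|Y|\le p/2}\hat\varphi_Y\,\xi_Y\qquad\text{with}\qquad0\le\hat\varphi_Y\le(2q\,2^{-b/2})^{|Y|}.$$

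*Proof.* Let $X$ be a sum of $D=2^b$ independent uniform signs. Since $4qj\le p$, we have $\mathbb EF^i=(\mathbb EX^{2i})^j$ for $i\le2q$. The case $i=1$ is the first claim.

Counting pairings, and using $q\le D/2$, gives
$$\mathbb EX^{2q}\ge(2q-1)!!\,(D/2)^q\ge(qD/6)^q,\qquad\mathbb EX^{4q}\le(4q-1)!!\,D^{2q}\le(2qD)^{2q}.$$
Hence
$$\mathbb E[\varphi1_{F<\tau}]\le\frac{\tau^q}{\mathbb EF^q}\le(3/4)^{qj}\le\tfrac14,\qquad \mathbb E[\varphi1_{\varphi>2^{10qj}}]\le\frac{\mathbb E\varphi^2}{2^{10qj}}\le\frac{12^{2qj}}{2^{10qj}}\le\tfrac14 .$$
This proves $\mathbb E\omega\ge1/2$.

In the multilinear expansion of $X^{2q}$, the coefficient of a set of size $i$ counts the sequences in $[D]^{2q}$ in which exactly the elements of that set occur an odd number of times. It vanishes unless $i$ is even and $i\le2q$. Deleting one occurrence of each element bounds it by $(2q)^i\,\mathbb EX^{2q-i}$. By Hölder's inequality,
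$$\mathbb EX^{2q}\ge\mathbb EX^{2q-i}\,\mathbb EX^i\ge D^{i/2}\,\mathbb EX^{2q-i}.$$
So the coefficient in $X^{2q}/\mathbb EX^{2q}$ is at most $(2q/\sqrt D)^i$. Multiplying the $j$ factors gives the expansion of φ, whose degree is at most $2qj\le p/2$. ∎

### E.3 Sums of rectangles

A *rectangle* is a function $u(w_H)\,v(w_{H^c})$ on $\Sigma^\ell$ with $u,v\ge0$ and $\ell/3\le|H|\le2\ell/3$.

**Lemma 6.** If a rectangle satisfies $u,v\le L$ and $\mathbb Eu,\mathbb Ev\le1$, then $\mathbb E[\varphi uv]\le2^{j/4}$.

*Proof.* For $1\le i\le p/2$, put
$$W_i=\sum_{|Y|=i}\big(\mathbb E[u\,\xi_Y^H]\big)^2,\qquad\psi=\sum_{|Y|=i}\mathbb E[u\,\xi_Y^H]\,\xi^H_Y .$$
The even integer $\kappa=2\lfloor p/(2i)\rfloor$ lies in $[p/(2i),\,p/i]$. Hölder's inequality and Lemmas 1 and 4 give
$$W_i=\mathbb E[u\psi]\le\|u\|_{\kappa/(\kappa-1)}\|\psi\|_\kappa\le L^{1/\kappa}\kappa^{i/2}W_i^{1/2}.$$
Since $L^{4/p}=2^{b/4}$, it follows that $W_i\le(2^{b/4}p/i)^i$. The same bound holds for $v$ and $H^c$.

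We have $\xi_Y=\xi_Y^H\xi_Y^{H^c}$, and $w_H$ is independent of $w_{H^c}$. Lemma 5 and Cauchy–Schwarz on each level give
$$\mathbb E[\varphi uv]=\sum_Y\hat\varphi_Y\,\mathbb E[u\xi^H_Y]\,\mathbb E[v\xi_Y^{H^c}]\le1+\sum_{i\ge1}\Big(\frac{2qp\,2^{-b/4}}{i}\Big)^i\le\exp\big(2qp\,2^{-b/4}\big).$$
As $2^{b/4}\ge\ell^2$ and $q\le\ell/64$, the exponent is at most $j/256$. ∎

The next lemma removes the boundedness assumption by passing to a fractional moment.

**Lemma 7.** Let $h$ be a sum of at most $\sqrt L/2$ rectangles, possibly with different sets $H$. Then
$$\mathbb E[\omega\,h^\theta]\le K\,(\mathbb Eh)^\theta,\qquad K=2^{j/4}+1.$$

*Proof.* Write $h=\sum_\nu u_\nu v_\nu$, omitting zero terms. Let $\mathcal B$ be the set where, for some ν, either $u_\nu>L\,\mathbb Eu_\nu$ or $v_\nu>L\,\mathbb Ev_\nu$. Markov's inequality gives $\Pr(\mathcal B)\le L^{-1/2}$.

Apply Lemma 6 to $\min(u_\nu/\mathbb Eu_\nu,L)$ and $\min(v_\nu/\mathbb Ev_\nu,L)$, and sum over ν. This gives
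$$\mathbb E[\varphi h1_{\mathcal B^c}]\le2^{j/4}\sum_\nu\mathbb Eu_\nu\,\mathbb Ev_\nu=2^{j/4}\,\mathbb Eh .$$
Jensen's inequality for the density φ then gives $\mathbb E[\omega h^\theta1_{\mathcal B^c}]\le2^{j/4}(\mathbb Eh)^\theta$.

On $\mathcal B$ we use $\omega\le2^{10qj}$, Hölder's inequality and (2):
$$\mathbb E[\omega h^\theta1_{\mathcal B}]\le2^{10qj}\Pr(\mathcal B)^{1-\theta}(\mathbb Eh)^\theta\le(\mathbb Eh)^\theta.\qquad∎$$

### E.4 The data set and the small net

The input coordinates are $z_0$ and $z_{i,x}$, for *positions* $i\in[n]$ and *letters* $x\in\Sigma$. Thus $d=nm+1\le km$. Write $w^{(1)},\dots,w^{(r)}$ for the blocks of $w\in\Sigma^n$.

For each $w\in\mathcal E^r$ and $\sigma\in\{\pm1\}^n$, the set $Z$ contains the labelled point
$$z_0=1,\qquad z_{i,x}=\sigma_i1_{x=w_i},\qquad y=\prod_{i=1}^n\sigma_i .$$
Define
$$f(z)=z_0^{\,k-n}\sum_{w\in\Sigma^n}\ \prod_{\rho=1}^r\frac{F(w^{(\rho)})}{\tau}\ \prod_{i=1}^nz_{i,w_i}.$$
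On $Z$ we have $yf(z)=\prod_\rho(F(w^{(\rho)})/\tau)\ge1$. The coefficients of $f$ are nonnegative, and by Lemma 5 their sum is
$$B=m^n(4t)^{-jr}. \tag{3}$$
Since $4t\le2^b$, (1) gives $m^{k/4}\le m^{n-r/2}\le B\le m^k$.

Expanding $F$ writes it as a sum of $2^{2bj}\le m$ terms of the form $\prod_{i=1}^\ell\chi_{\nu,i}(w_i)$. We use one hidden unit per term in every layer.

- At a position $i\le n$ that is the $i'$-th of its block, row ν of $A_i$ computes $\sum_x\chi_{\nu,i'}(x)z_{i,x}$. For $i>n$, every row of $A_i$ reads $z_0$.
- For $i=\ell+1,2\ell+1,\dots,n+1$, we take $S_i=\tau^{-1}\mathbf 1\mathbf 1^\top$. Every other $S_i$ is the identity.
- We take $s_1=\mathbf 1$ and $c=(1,0,\dots,0)$.

Every row of Φ then lists the coefficients of $f$, each once. So this NCP computes $f$ and has $\Lambda=B$, which proves part 1.

### E.5 From circuits to rectangles

Let a circuit with at most $m^a$ product gates compute a polynomial $g$ that separates $Z$.

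A *parse tree* is obtained by unfolding the circuit from its output, keeping one argument of each sum and both arguments of each product. Its *weight* is the product of the absolute values of its edge weights. The weights of all parse trees sum to $P$. The polynomial $g$ is the sum, over parse trees, of plus or minus the weight times the product of the leaves.

Call a parse tree *complete* if every position occurs among its leaves. In a complete tree, *mark* the leftmost leaf of each position. Read from left to right, the marked leaves define an ordering π of $[n]$. Their letters define a word $w\in\Sigma^n$, indexed by position. Let $h_\pi(w)$ be the total weight of complete trees with ordering π and word $w$. Then
$$\sum_\pi\mathbb Eh_\pi\le P/m^n. \tag{4}$$

Fix $w\in\mathcal E^r$ and average the inequality $yg(z)\ge1$ over σ. A tree contributes only if every position $i$ occurs an odd number of times, always with the letter $w_i$. Such a tree is complete and has word $w$. Therefore
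$$\sum_\pi h_\pi(w)\ge1\qquad\text{for all }w\in\mathcal E^r. \tag{5}$$

**Lemma 8.** Fix an ordering π and a block ρ. There is a function $\tilde h$ with $h_\pi\le\tilde h\le3h_\pi$ that is a sum of at most $k^2m^a$ products $u(w_I)\,v(w_{[n]\setminus I})$. In each product $u,v\ge0$, and $I$ contains between $\ell/3$ and $2\ell/3$ positions of block ρ.

*Proof.* Call a node of a complete tree *central* if its subtree contains at least $\ell/3$ marked leaves of block ρ, but the subtree of each child contains fewer. Descending from the root finds a central node. Distinct central nodes have disjoint subtrees, so there are at most three. A central node is a product node, and its subtree has fewer than $2\ell/3$ marked leaves of the block.

Let $\tilde h(w)$ count each tree contributing to $h_\pi(w)$, with its weight, once per central node. Then $h_\pi\le\tilde h\le3h_\pi$.

Group the pairs (tree, central node) by the gate at that node and by the set $I$ of all positions marked in its subtree. The set $I$ is an interval of π, so there are at most $k^2m^a$ groups. Fix one group, and let $I^-$ and $I^+$ be the positions before and after $I$ in π.

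A pair consists of an inner parse tree rooted at the given gate and an outer tree with a hole at that gate. Its weight is the product of their weights. It belongs to the group and has word $w$ exactly when the following three conditions hold.

- The positions occurring to the left of the hole are exactly those of $I^-$. Their first occurrences follow π and carry the letters of $w$.
- The inner tree contains every position of $I$ and none of $I^+$. Its first occurrences of the positions of $I$ follow π and carry the letters of $w$. With these leaves marked, its root is central.
- Every position of $I^+$ occurs to the right of the hole. Their first occurrences there follow π and carry the letters of $w$.

The second condition involves only the inner tree and $w_I$. The other two involve only the outer tree and $w_{[n]\setminus I}$. Hence the total weight of the group factors as claimed. ∎

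### E.6 Multiplying over the blocks

Fix π. Let $h^{[\rho]}(w^{(1)},\dots,w^{(\rho)})$ be the average of $h_\pi$ over the blocks after ρ. Thus $h^{[r]}=h_\pi$ and $h^{[0]}=\mathbb Eh_\pi$.

Take the function $\tilde h$ of Lemma 8 for block ρ. Fix the earlier blocks and average over the later ones. Since the letters are independent, each product becomes a rectangle in $w^{(\rho)}$. By (2) there are at most $\sqrt L/2$ of them. Their sum dominates $h^{[\rho]}$ and has mean at most $3h^{[\rho-1]}$. Lemma 7 gives
$$\mathbb E_{w^{(\rho)}}\big[\omega(w^{(\rho)})\,(h^{[\rho]})^\theta\big]\le3K\,(h^{[\rho-1]})^\theta .$$
Put $\Omega(w)=\prod_\rho\omega(w^{(\rho)})$. Applying this inequality for $\rho=r,\dots,1$ gives $\mathbb E[\Omega\,h_\pi^\theta]\le(3K)^r(\mathbb Eh_\pi)^\theta$.

The function Ω is supported on $\mathcal E^r$ and has mean at least $2^{-r}$. Using (5), subadditivity and concavity of $x^\theta$, and (4), we obtain
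$$2^{-r}\le\mathbb E\Big[\Omega\Big(\sum_\pi h_\pi\Big)^\theta\Big]\le(3K)^r\sum_\pi(\mathbb Eh_\pi)^\theta\le(3K)^r(n!)^{1-\theta}(P/m^n)^\theta .$$
Since $\theta\ge1/2$,
$$P\ge m^n\,(6K)^{-2r}\,(n!)^{-2(1-\theta)}.$$

We have $(6K)^2\le2^j$ because $j\ge100$. Also $t\log k\le c_0\log m\le4c_0jb$, so
$$2(1-\theta)\log n!\le\frac{80t}{ab}\,r\ell\log k\le320\cdot2^{11}c_0\,jr\le jr .$$
Together with (3), these bounds give $P\ge m^n4^{-jr}=B\,t^{jr}$. Finally, by (1),
$$jr\log t\ge\frac{\log m}{4b}\cdot\frac{k}{2\ell}\cdot\log t\ge\frac{k\log m\,\log t}{864\cdot2^{11}\,a\log a}\ge\gamma k\log m .$$
Thus $P\ge Bm^{\gamma k}\ge B^{1+\gamma}$, which proves part 2. ∎

## F Proof of Theorem 2: upper bound for the NCP model

### F.1 Spaces of slices

Let $T(w)=\langle c,\phi_k(w)\rangle$ for $w\in[d]^k$. Then $\|T\|_1\le\Lambda\le B$, and we may assume $T\ne0$.

Give layer $i$ its own input $z^{(i)}\in[-1,1]^d$, and write $\mathbf z=(z^{(1)},\dots,z^{(k)})$. We identify an array $v$ indexed by $(w_{i+1},\dots,w_k)$ with the polynomial
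$$v(\mathbf z)=\sum_w v(w)\,z^{(i+1)}_{w_{i+1}}\cdots z^{(k)}_{w_k}.$$
Then $|v(\mathbf z)|\le\|v\|_1$, and $f(z)=T(z,\dots,z)$.

For $0\le i\le k$, let $V_i$ be the span of the slices $T(u,\cdot)$ with $u\in[d]^i$, equipped with the $\ell_1$-norm. For $i\ge1$ a slice is a linear function of $\phi_i(u)$, so $\dim V_i\le m$. Also $\dim V_0=\dim V_k=1$. If $v\in V_i$ with $i<k$ and $x\in[d]$, then $v(x,\cdot)\in V_{i+1}$.

Choose a basis of each $V_i$ by Lemma 2, taking $T/\|T\|_1$ for $V_0$ and $1$ for $V_k$. List all basis vectors as $e=(e_\alpha)$, with coordinate functionals $e^*_\alpha$. The *level* of α is the index $i$ of its space. There are at most $m(k-1)+2\le N^2$ indices. Let $\alpha_0$ be the one at level 0, and put $n=N^{a-7}$.

### F.2 Sampling with an exact remainder

**Lemma 9.** There are a vector $Q$ and a matrix $R$ of polynomials with $e=Q+Re$ and the following properties.

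1. If α has level $i$, then $Q_\alpha$ has at most $n$ monomials, each with one variable from each of the layers $i+1,\dots,k$. Its coefficients have $\ell_1$-norm at most 1. At level $k$, $Q_\alpha=1$.
2. If α and β have levels $i$ and $l$, then $R_{\alpha\beta}=0$ unless $l>i$. In that case it has at most $nd$ monomials, each with one variable from each of the layers $i+1,\dots,l$. Its coefficients have $\ell_1$-norm at most 2.
3. $\|R(\mathbf z)\|_\infty\le N^{-a/4}$ for all $\mathbf z\in[-1,1]^{kd}$.

*Proof.* At level $k$ take $Q_\alpha=1$ and a zero row of $R$. Now fix α of level $i<k$, and draw a word $w$ with probability $|e_\alpha(w)|$. For a prefix $u$ of $w$, let $\mathbf z^u$ be its monomial and put
$$v_u=e_\alpha(u,\cdot)/\|e_\alpha(u,\cdot)\|_1.$$
For $i\le l\le k$, let $M_l=\mathbf z^uv_u$, where $u$ is the prefix ending at layer $l$. Then $M_i=e_\alpha$ and $M_k=\pm\mathbf z^w$.

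Let $l>i$, let $u$ be the prefix ending at layer $l-1$, and let $x$ be the next letter. Expanding in the basis of $V_l$ gives
$$M_{l-1}-M_l=\sum_{\beta\text{ of level }l}\Delta_\beta\,e_\beta,\qquad \Delta_\beta=\mathbf z^u\Big(\sum_{x'=1}^dz^{(l)}_{x'}\,e^*_\beta\big(v_u(x',\cdot)\big)-z^{(l)}_x\,e_\beta^*(v_{ux})\Big).$$
The polynomial $\Delta_\beta$ has at most $d$ monomials. Its coefficients have $\ell_1$-norm at most 2, since $\sum_{x'}\|v_u(x',\cdot)\|_1=\|v_{ux}\|_1=1$.

Given $u$, the letter $x$ has probability $\|v_u(x,\cdot)\|_1$, and $v_{ux}=v_u(x,\cdot)/\|v_u(x,\cdot)\|_1$. Hence $\mathbb E\Delta_\beta=0$.

Telescoping gives $e_\alpha=M_k+\sum_\beta\Delta_\beta e_\beta$ for every outcome of $w$. Draw $n$ independent words, and let $Q_\alpha$ and $R_{\alpha\beta}$ be the averages of $M_k$ and $\Delta_\beta$. This proves the identity and properties 1 and 2.

At a fixed $\mathbf z$, the value $R_{\alpha\beta}(\mathbf z)$ is an average of $n$ independent centred variables in $[-2,2]$. By Hoeffding's inequality,
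$$\Pr\big(|R_{\alpha\beta}(\mathbf z)|>4N/\sqrt n\big)\le2\exp(-2N^2).$$
There are at most $N^4$ entries, and the cube has at most $2^{N^2}$ vertices. So some outcome satisfies all these bounds at all vertices. By multilinearity the bounds hold on the whole cube. Each row of $R(\mathbf z)$ then has $\ell_1$-norm at most
$$4N^3/\sqrt n\le N^{-(a-15)/2}\le N^{-a/4}.\qquad∎$$

### F.3 Iterating the remainder

Put
$$J=\min\Big\{k+1,\ \Big\lceil\frac{4\log(B/\epsilon)}{a\log N}\Big\rceil\Big\},\qquad g=\|T\|_1\sum_{h=0}^{J-1}(R^hQ)_{\alpha_0}.$$
Iterating Lemma 9 gives $T-g=\|T\|_1(R^Je)_{\alpha_0}$. If $J=k+1$, this vanishes, because $R$ strictly increases the level. Otherwise its absolute value is at most $BN^{-aJ/4}\le\epsilon$. We now set all $z^{(i)}=z$.

It remains to realize $g$ as an NCP. Form a layered graph with a vertex $(\alpha,h)$ at the level of α, for each α and $0\le h<J$. Merge the vertices of level $k$ into one sink, and let $(\alpha_0,0)$ be the source. Add the following paths, with disjoint interiors.

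- For each monomial of $R_{\alpha\beta}$ and each $h<J-1$, add a path from $(\alpha,h)$ to $(\beta,h+1)$.
- For each monomial of $Q_\alpha$ with α of level below $k$, and each $h<J$, add a path from $(\alpha,h)$ to the sink.

The edges of each path are labelled by the variables of its monomial, with the coefficient on the first edge. Summing the products of labels over all source-to-sink paths gives $g/\|T\|_1$. Each added path has at most one edge per layer, so the number of edges in a layer is at most
$$J(N^4nd+N^2n)\le4N^6n\le N^a .$$

Take the edges as hidden units. The row of $A_i$ for an edge is its label, and its row of $S_i$ sums the edges that enter its tail. Let $s_1$ indicate the edges leaving the source, and let $c=\|T\|_1\mathbf 1$. After padding with zero units, this is an NCP of degree $k$ and width at most $N^a$ that computes $g$.

By properties 1 and 2, its path norm satisfies
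$$P\le B\sum_{h=0}^{J-1}(2N^2)^h\le B\,N^{3(J-1)}\le B\,(B/\epsilon)^{12/a}.$$
Lemma 3 rescales the net so that its layer-wise norm Π obeys the same bound. ∎
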